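# A Tolerance Threshold at 1/n for Rescaling Along Nearly Feasible Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The rescaled perceptron algorithm of Dunagan and Vempala solves a linear program in $n$ variables by repeating one step. It finds a unit vector that violates no normalized constraint by more than $\sigma=1/(32n)$, and it stretches the constraints along that vector. We show that this tolerance is optimal up to a constant factor. Fix $\epsilon>0$ and the stretch factor, and let $(1+\epsilon)/n\le\sigma\le n^{-1/2-\epsilon}$. On an explicit program of polynomial size, and with an adversarial choice of violated constraints, the algorithm then runs for $\exp(n^{\Omega(1)})$ iterations with high probability.

We also consider schemes that rescale arbitrarily but see the program only through a black box returning nearly feasible vectors. For deterministic schemes, arbitrary accuracy is attainable exactly when $\sigma<1/n$. At $\sigma=(1+\epsilon)/n$, even randomized schemes with unlimited calls can be held to an exponentially small probability of finding a feasible point.

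## 1 Introduction

Linear programming reduces to the homogeneous feasibility problem
$$Ax\ge0,\qquad x\ne0,$$
where $A$ is an $m\times n$ matrix. Write $\bar x=x/\|x\|$. The *radius* of a feasible system is
$$\rho(A)=\max_{\|x\|=1}\ \min_a\ \bar a\cdot x,$$
where $a$ ranges over the rows. The perceptron algorithm finds a solution within $1/\rho^2$ steps, which can be exponential in the input length.

Approximate solutions are easier to find. Call $x\ne0$ *$\sigma$-feasible* if $\bar a\cdot\bar x\ge-\sigma$ for every row. The modified perceptron of Blum, Frieze, Kannan and Vempala [4] finds such a vector with constant probability in $(\ln n)/\sigma^2$ steps, however small $\rho$ is. Dunagan and Vempala [6] turned this into a polynomial-time algorithm by stretching the rows along the vector found. With $\sigma=1/(32n)$, their algorithm stops with high probability after $O(n\log(1/\rho))$ rescalings, no matter which violated rows it uses. It has been extended to conic systems [2] and to private linear programming [10].

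The tolerance contributes a factor of $n^2$ to the running-time bound. It arises in the analysis from a pessimistic-looking estimate, which charges a loss of $\sigma$ to every rescaling. One might expect a better analysis to permit a much larger value.

We show that this expectation is false. Our main result (Theorem 3.5) concerns a system with at most $n^6$ rows, entries of $O(\log n)$ bits, and radius at least $n^{-7}$. Fix the stretch factor and $\epsilon>0$, and let $(1+\epsilon)/n\le\sigma\le n^{-1/2-\epsilon}$. The violated rows can then be chosen so that, with high probability, the algorithm runs for $\exp(n^{\Omega(1)})$ iterations while the radius decays geometrically. The perceptron *without* rescaling solves the same system in polynomial time.

We then ask whether a different rescaling rule could do better, using only the near-feasibility of the vectors it receives. Below $1/n$, a deterministic rule turns $\sigma$-feasible vectors into $\tau$-feasible ones for every $\tau>0$ (Theorem 4.1). At $1/n$ no deterministic rule does so. Slightly above $1/n$, the same answers can be valid for exponentially many systems, no two of which share a solution (Theorem 4.3).

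The closest earlier example we know is due to Li and Terlaky [13]. They showed that a single rescaling in the algorithm of Peña and Soheili [14] can decrease $\rho$, although that algorithm still converges in polynomial time. Dadush, Végh and Zambelli [5] applied the Dunagan–Vempala rescaling, with tolerance $1/(11n)$, to the dual problem of finding a positive kernel vector. Theorem 4.1 borrows their chord inequality and their comparison of row lengths with a determinant. The value $1/n$ also recalls the limit on shallow cuts in the ellipsoid method [8].

Our lower bounds do not apply to algorithms that build the rescaling from the rows themselves, such as [3, 9, 14] and the image algorithm of [5]. Indeed, Ene, Nguyen, Nguyen and Vladu [7] recently gave an algorithm of that kind whose phases have only $O(n)$ perceptron steps.

The example rests on a classical observation, also used to construct divergent products of projections [11]: many small projections can turn a vector through a large angle while barely shortening it. We add redundant constraints to a thin simplicial cone. They let the modified perceptron be steered to a prescribed nearly feasible vector, with almost no increase in its correlation with the solution. Stretching along such vectors makes the cone thinner.

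## 2 The Algorithm and the Example

We state the algorithm of [6] with two parameters, a tolerance $\sigma$ and a stretch $\nu>0$. The original values are $\sigma=1/(32n)$ and $\nu=1$. "Row" means a row of the current matrix $AB$, and initially $B=I$.

> **One iteration.**
>
> 1. **(Perceptron)** Start from $x=0$. Up to $1/\sigma^2$ times, if some row has $a\cdot x\le0$, replace $x$ by $x+\bar a$. If now $ABx\ge0$, output $Bx$ and stop.
> 2. **(Improvement)** Start from a uniformly random unit vector $x$. Up to $(\ln n)/\sigma^2$ times, if some row has $\bar a\cdot\bar x<-\sigma$, replace $x$ by $x-(\bar a\cdot x)\bar a$. Restart this step if $x=0$ or if such a row remains. If now $ABx\ge0$, output $Bx$ and stop.
> 3. **(Rescaling)** Replace $B$ by $B(I+\nu\bar x\bar x^T)$.

A *selection rule* decides which row to use when several qualify. It may depend on the run so far, but not on future random choices.

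Let $\mathbf 1$ be the all-ones vector, and put
$$f_j=e_j-\tfrac1n\mathbf 1,\qquad a_j=f_j+n^{-7}\mathbf 1\qquad(j=1,\dots,n).$$
The matrix $A_n$ has the rows
$$a_j+t\,a_l,\qquad j\ne l,\quad t\in n^{-4}\mathbb Z\cap[0,1/\ln n].$$
There are at most $n^6$ rows, and those with $t>0$ are redundant. Since $\|a_j\|\le1$, the vector $\mathbf 1/\sqrt n$ shows that $\rho(A_n)\ge n^{-13/2}$.

## 3 Analysis

### 3.1 Ideas

Let $q=1+\nu$. The vectors $a_j$ form a simplex lying at a small height $h$ above a hyperplane $H$ through the origin. Let $z$ be the unit normal of $H$. While the simplex stays well shaped, the radius is about $h$ divided by the length of the rows.

A stretch along a unit vector $x$ multiplies $h$ by $(1-(1-q^{-2})(z\cdot x)^2)^{-1/2}$. If $(z\cdot x)^2$ averages $1/n$, as it does for a random vector, then $\ln h$ grows at rate $(1-q^{-2})/(2n)$.

On the other hand, the direction of a vertex of a regular simplex violates the other rows by about $1/n$. Once $\sigma$ exceeds this, the algorithm can stretch the vertices in turn, and the logarithm of their length grows at rate $(\ln q)/n$. The second rate is larger for every $q>1$. For $q=2$ the rates are $0.375/n$ and about $0.693/n$.

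The difficulty is to make the improvement step produce these vectors. It essentially preserves $z\cdot x$, so a loss of length in $x$ increases $|z\cdot\bar x|$. It must also end very close to its target, or the simplex will lose its shape. Lemma 3.3 meets both requirements.

### 3.2 Proofs

Fix $\nu>0$, $\epsilon>0$ and $0<\theta\le1/20$. Assume that
$$(1+\epsilon)/n\le\sigma\le n^{-1/2-6\theta},\tag{1}$$
and put $\delta=n^{-1/2+\theta}$. Throughout this section $n$ is sufficiently large, and asymptotic notation depends only on $\nu,\epsilon,\theta$.

For the current $B$, write $c_j=B^Tf_j$ and $r=n^{-7}B^T\mathbf 1$. From now on $a_j$ denotes the current row $c_j+r$. The $c_j$ sum to zero and span a hyperplane $H$. Let $z$ be its unit normal, signed so that $h=r\cdot z>0$. Put $\ell_j=\|c_j\|$ and $u_j=c_j/\ell_j$, and let $G$ be the Gram matrix of the $c_j$.

We call the state *balanced* if the following hold.

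- **(B1)** $G$ is a sum of terms $w(f_i+d)(f_i+d)^T$ with $w>0$ and $\|d\|_\infty\le n^{-1-\theta}$. Let $W_i$ be the total of $w$ over the terms with index $i$, and let $W=\min_iW_i$. Then $W_i\le2q^2W$ for all $i$.
- **(B2)** $\|r\|\le n^{-4}\sqrt W$.

The initial state is balanced, since there $G=\sum_if_if_i^T$.

**Lemma 3.1** *Condition (B1) implies the following.*

*(a) $\ell_j^2=(1+O(1/n))W_j$, and $|u_j\cdot u_k|=O(1/n)$ for $j\ne k$.*

*(b) There are $\Omega(n)$ indices $k$, which we call obtuse, such that $u_j\cdot u_k<0$ for all $j\ne k$.*

*(c) Every $y\in H$ can be written as $\sum_j\gamma_ju_j$ with $\|\gamma\|=O(\|y\|)$. Moreover, $\sum_j(u_j\cdot y)^2=\Theta(\|y\|^2)$.*

**Proof.** The entries of $G$ differ from those of $G_0=\sum_iW_if_if_i^T$ by $O(Wn^{-1-\theta})$. If $W_{\rm av}$ is the mean of the $W_i$, then
$$G_{jk}=W_j\,[j=k]-\frac{W_j+W_k-W_{\rm av}}n+O(Wn^{-1-\theta}).$$
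This gives (a). It also shows that $k$ is obtuse whenever $W_k\ge W_{\rm av}-W/2$. At least a fraction $1/(4q^2)$ of the indices satisfy this, which proves (b).

For (c), write $y=\sum_j\beta_jc_j$ with $\beta\perp\mathbf 1$. Since $\|G-G_0\|=o(W)$, we have $\|y\|^2=\beta^TG\beta\ge(1-o(1))W\|\beta\|^2$. Take $\gamma_j=\ell_j\beta_j$. The lower bound on $\sum_j(u_j\cdot y)^2$ follows from $\|y\|^2=\sum_j\gamma_j\,u_j\cdot y$ and Cauchy–Schwarz. The upper bound holds because the Gram matrix of the $u_j$ has bounded absolute row sums. $\square$

Call a unit vector $x^0$ *good* if

- $|z\cdot x^0|\le\delta$, and $|u_j\cdot x^0|\le\delta$ for all $j$;
- $u_k\cdot x^0\le-n^{-1/2}$ for at least $3n^{1-4\theta}$ obtuse indices $k$.

The next lemma collects two routine estimates, proved in the appendix.

**Lemma 3.2** *(a) In a balanced state, a random unit vector is good with probability at least $1-3n\exp(-n^{2\theta}/2)$.*

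*(b) Let $\xi_1,\xi_2,\dots$ be independent copies of a coordinate of a random unit vector, and fix $\eta>0$. With probability $1-e^{-\Omega_\eta(n)}$, we have $\xi_1^2+\dots+\xi_T^2\le(1+\eta)T/n+1$ for all $T$.*

We first analyze an idealized improvement step inside $H$. For $x\in H$, write $v_j=u_j\cdot x$. A *move* replaces $x$ by its projection $x+sb$ onto $b^\perp$, where
$$b=u_j+tu_l,\qquad l\ne j,\qquad0\le t\le n^{-\theta}.$$
We require the *size* $s$ to be at least $2\sigma$, and we call $l$ the *partner* of $j$. The size is determined by
$$v_j+tv_l+s\|u_j+tu_l\|^2=0.\tag{2}$$

A move lowers $\|x\|^2$ by $(1+o(1))s^2$. It lowers no $v_k$ by more than $O(s/n)$, and it changes $v_k$ by $O(s/n)$ when $k\ne j,l$.

Given an index $i$, define the *target* $x^*\in H$ by $(c_j\cdot x^*)_j=\ell_if_i$. It exists because the entries of $f_i$ sum to zero. Thus
$$u_i\cdot x^*=1-\frac1n,\qquad u_j\cdot x^*=-\frac{\ell_i}{n\ell_j}\quad(j\ne i).$$
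By Lemma 3.1, $\|x^*-u_i\|=O(n^{-1/2})$.

**Lemma 3.3** *Suppose the state is balanced and $x^0$ is good. For every $i$, some sequence of moves takes the projection of $x^0$ on $H$ to $x^*+\alpha u_i$, with $|\alpha|=O(n^{-5\theta})$.*

**Proof.** Let $R_0=[n]\setminus\{i\}$ and $L=\lceil1/(4\theta)\rceil$. Among the obtuse indices $k\ne i$ with $v_k\le-n^{-1/2}$, choose sets
$$R_1\supseteq\dots\supseteq R_L,\qquad|R_p|=\lceil n^{1-4\theta p}\rceil,$$
and a set $F$ of $\lceil\sqrt n\rceil$ indices disjoint from $R_1$. Note that $|R_L|=1$ and $|R_{p-1}|\le2n^{4\theta}|R_p|$. Put $R_{L+1}=\emptyset$.

*Stage 1: making $v_i$ positive.* While $v_i<n^{-1/2+3\theta}$, take an unused $j\in F$ and make the move with partner $i$ and $t=n^{-3\theta}/4$.

Inductively, unused indices have $v_j\le-(1-o(1))n^{-1/2}$, and $v_i\ge-\delta$. So by (2) the size lies between $n^{-1/2}/2$ and $O(\delta)$, and $v_i$ increases by $\Omega(n^{-1/2-3\theta})$. The stage therefore ends after $O(n^{6\theta})=o(|F|)$ moves. These change $v_j$ by $o(n^{-1/2})$ for each unused $j\ne i$, which justifies the induction.

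At the end of the stage, $|v_j|=O(\delta)$ for $j\ne i$, and $v_k\le-n^{-1/2}/2$ for $k\in R_1$.

*Stage 2: removing all but one coefficient.* We establish the following statement for $p=0,1,\dots,L$ in turn:

$$(\mathrm I_p)\qquad
\begin{aligned}
&x=x^*+\alpha u_i-\sum_{j\in R_p}\gamma_ju_j\quad\text{with }\ \Omega(n^{-1/2})\le\gamma_j\le O(\delta),\\
&v_k\le-2^{-p-1}n^{-1/2}\quad\text{for all }k\in R_{p+1}.
\end{aligned}$$

For $(\mathrm I_0)$, write $x^*-x=\sum_j\gamma_ju_j$ with $\|\gamma\|=O(1)$. For $j\ne i$,
$$\gamma_j=u_j\cdot(x^*-x)+O(\|\gamma\|_1/n)=O(\delta).$$
Adding a suitable multiple of the relation $\sum_j\ell_ju_j=0$ puts all these coefficients in $[\delta,O(\delta)]$.

Now assume $(\mathrm I_{p-1})$. Put
$$R=R_p,\qquad M=|R|,\qquad D=R_{p-1}\setminus R,\qquad\lambda=2^{-p}n^{-1/2}.$$
Cut each $\gamma_j$ with $j\in D$ into pieces lying in $[2\sigma,4\sigma]$. For each piece $s$ of $\gamma_j$, we will make one move on $j$ of size exactly $s$, with a partner in $R\cup\{i\}$.

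The sizes total $O(|R_{p-1}|\delta)$ in this round, and $O(n\delta)$ over all rounds. Hence throughout Stage 2,
$$v_j\ge-O(\delta)\ \text{ for all }j,\qquad v_i\ge\tfrac12n^{-1/2+3\theta}.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{u_k:k\in R\}$. The Gram matrix of these $u_k$ is $I-E$, where $E$ is entrywise nonnegative and has row sums $O(M/n)=o(1)$. So $(I-E)^{-1}\ge I$ entrywise, with row sums $1+o(1)$. Also, for every $y$,
$$\|\Pi y\|^2=(1+o(1))\sum_{k\in R}(u_k\cdot y)^2.$$
In particular, $\Pi x^*$ and $\Pi u_j$ for $j\notin R$ have norm $O(\sqrt M/n)$.

*Choosing $j$.* Let $\gamma_j$ now denote the total of the unused pieces of $j$. At any time in the round,
$$x-x^*+\sum_{j\in D}\gamma_ju_j\in V+\mathbb Ru_i.$$
Let $y$ be the component of $-\sum_D\gamma_ju_j$ orthogonal to $V+\mathbb Ru_i$. Since $\sum_D\gamma_j\,u_j\cdot y=-\|y\|^2$, some $j$ with an unused piece has $u_j\cdot y\le0$. Choose this $j$, and let $s$ be one of its unused pieces.

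We can write $(I-\Pi)(x-x^*)=y+\alpha'(I-\Pi)u_i$. The two terms on the right are orthogonal and $\|x\|\le1$, so $|\alpha'|=O(1)$. Taking the inner product with $u_j$ gives
$$u_j\cdot(I-\Pi)x\le O(1/n),\qquad\text{and so}\qquad v_j\le O(1/n)+\|\Pi u_j\|=O(n^{-1/2-2\theta}).\tag{4}$$

*Choosing the partner.* We maintain
$$v_k\le-\lambda/2\ \text{ for all }k\in R,\qquad\min_{k\in R}v_k\le-2\lambda/3.\tag{5}$$
At the start of the round all these $v_k$ are at most $-\lambda$, so (5) holds. There are two cases.

1. If $v_j+s\le0$, take the partner $i$. The left side of (2) is nonpositive at $t=0$. By (3), it is positive at $t=n^{-\theta}$.
2. If $v_j+s>0$, take the partner $k\in R$ with least $v_k$. The left side of (2) is positive at $t=0$. By (1), (4) and (5), at $t=n^{-\theta}$ it is at most $O(n^{-1/2-2\theta})-\Omega(n^{-1/2-\theta})<0$.

In both cases some $t\in[0,n^{-\theta}]$ solves (2), so the move exists.

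*Maintaining (5).* The indices in $R$ are obtuse, so $v_k$ can increase only when $k$ is the partner. It then starts at or below $-2\lambda/3$ and increases by at most $s=o(\lambda)$. This preserves the first part of (5).

For the second part we follow $\Phi=\|\Pi x\|^2$, which is initially at least $(1-o(1))M\lambda^2$.

In case 1, the coefficients of $\Pi x$ in the basis $(u_k)_{k\in R}$ form the vector $(I-E)^{-1}(v_k)_{k\in R}$, which is nonpositive. Since $b\cdot u_k<0$ for all $k\in R$, we get $b\cdot\Pi x\ge0$. So $\Phi$ does not decrease.

In case 2, $\|x\|^2$ falls by at most $2s^2$. The vector $(I-\Pi)x$ changes by $s(I-\Pi)u_j$, so by (4) its squared norm rises by at most $O(s/n)+s^2$. Hence $\Phi$ falls by at most $O(s\sigma)$.

The total fall in the round is therefore
$$O(\sigma|R_{p-1}|\delta)=O(Mn^{-1-\theta})=o(M\lambda^2).$$
Thus $\sum_{k\in R}v_k^2\ge(1-o(1))M\lambda^2$ at all times. As these $v_k$ are negative, the second part of (5) follows.

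When all pieces have been used, $x=x^*+\alpha u_i-\sum_{k\in R}\gamma_ku_k$ for new coefficients $\gamma_k$. As before, $|\alpha|=O(1)$. Taking inner products with $u_k$ gives $((I-E)\gamma)_k=-v_k+O(1/n)$. By (3) and (5), these numbers lie in $[\lambda/3,O(\delta)]$, and hence so do the $\gamma_k$. Together with (5), this proves $(\mathrm I_p)$.

*Stage 3: the last coefficient.* Now $x=x^*+\alpha u_i-\gamma_ku_k$, where $R_L=\{k\}$. So $x$ is within $O(\delta)$ of $(1+\alpha)u_i$. Adding the losses from the initial projection and the first two stages gives
$$1-\|x\|^2=O(\delta^2+n^{6\theta}\delta^2+\sigma n\delta)=O(n^{-5\theta}).$$
Since $v_i>0$ and $\delta\le n^{-5\theta}$, it follows that $|\alpha|=O(n^{-5\theta})$. Consequently,
$$v_k+\gamma_k=u_k\cdot x^*+\alpha\,u_k\cdot u_i=-\frac{\ell_i}{n\ell_k}+o(1/n)<0.$$
As in case 1, there is a move on $k$ of size $\gamma_k$ with partner $i$. It removes the last coefficient and changes $\alpha$ by $O(\delta)$. $\square$

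Next we pass from moves to the actual algorithm.

**Lemma 3.4** *Suppose an iteration starts in a balanced state, and the first random vector $x^0$ of its improvement step is good. Let $i$ be an index with $W_i=W$. Rows can be selected so that the algorithm neither stops nor restarts, and it rescales along a unit vector $\bar x$ with*
$$(c_j\cdot\bar x)_j=(1+o(1))\sqrt W\,(f_i+d),\qquad\|d\|_\infty\le n^{-1-\theta},\tag{6}$$
$$(z\cdot\bar x)^2\le(1+o(1))(z\cdot x^0)^2+O(n^{-2}).\tag{7}$$
*The factor $1+o(1)$ in (6) is the same for all coordinates.*

**Proof.** Consider the perceptron step first. Let $x_H$ be the projection of $x$ on $H$. We keep $\|x_H\|\ge1/2$ after every update. Any row $a_j$ achieves this at the first update.

Suppose $\|x_H\|\ge1/2$. Lemma 3.1(c) and $\sum_j\ell_jv_j=0$ give an index $j$ with $v_j\le-\Omega(1/n)$. Since $\|x\|\le1/\sigma^2\le n^2$, condition (B2) gives $a_j\cdot x<0$. In particular, $x$ is infeasible.

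If $\|x_H+u_j\|\ge3/5$, we select $a_j$. Otherwise $\|x_H\|\le8/5$ and $v_j\le-2/5$, and by Lemma 3.1(c) some $l\ne j$ has $|v_l|=O(n^{-1/2})$. We then select the row $a_l+ta_j$ with the largest available $t$. This row is violated, and its direction is $u_l+o(1)$. After the update, $v_l=1-o(1)$. In both cases the invariant is preserved, so the perceptron step fails.

In the improvement step we imitate the moves of Lemma 3.3. Each lowers $\|x\|^2$ by more than $\sigma^2$, so there are fewer than $1/\sigma^2\le n^2$ of them. Applied to $x^0$ itself, their projections lead to
$$X=x^*+\alpha u_i+(z\cdot x^0)z,\qquad\|X\|=1-o(1).$$

For a move along $b=u_j+tu_l$, select the row $a=a_j+t'a_l$, where $t'$ is the grid point nearest to $t\ell_j/\ell_l$. This row exists because $t\ell_j/\ell_l=O(n^{-\theta})$. By (B2), $\|\bar a-\bar b\|=O(n^{-4})$.

Projections are nonexpansive, so the actual iterates stay within $O(n^{-2})$ of the ideal ones. Each selected row therefore satisfies
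$$\bar a\cdot x\le-(2-o(1))\sigma+O(n^{-2})<-\sigma.$$
Since $\|x\|\le1$, the selection is permitted.

The final vector is $X+O(n^{-2})$, which gives (7). For every $j$ we have $c_j\cdot u_i=\ell_i((f_i)_j+O(1/n))$. Hence
$$c_j\cdot X=(1+\alpha)\ell_i\big((f_i)_j+O(n^{-1-5\theta})\big),$$
which gives (6).

By (6) and (B2), every row has inner product at least $-(1+o(1))\sqrt W/n$ with $\bar x$. Every row also has length at least $(1-o(1))\sqrt W$. Since $\sigma\ge(1+\epsilon)/n$, the vector $\bar x$ is $\sigma$-feasible, and the step ends there. It is not feasible, because $a_j\cdot\bar x<0$ for $j\ne i$. $\square$

**Theorem 3.5** *Fix $\nu>0$, $\epsilon>0$ and $0<\theta\le1/20$. There is a constant $\kappa>0$ such that, for all sufficiently large $n$ and all $\sigma$ satisfying (1), some selection rule has the following property on input $A_n$. With probability at least $1-\exp(-n^\theta)$, for every $T\le\exp(n^\theta)$ the algorithm completes $T$ iterations without stopping, and after them*
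$$\rho(A_nB)\le e^{-\kappa T/n}.$$

**Proof.** Since $1-q^{-2}<2\ln q$, we can fix $\eta,\kappa>0$ with
$$\ln q-(1+\eta)\frac{1-q^{-2}}2=2\kappa.$$
We select rows by Lemma 3.4 as long as it applies, and arbitrarily afterwards.

Let $\xi_T$ be the value of $z\cdot x^0$ in iteration $T$. By rotational symmetry, these variables are independent and distributed as in Lemma 3.2(b). We exclude two events: that the bound of Lemma 3.2(b) fails, and that one of the first $\exp(n^\theta)$ iterations starts in a balanced state but draws a vector that is not good. By Lemma 3.2, their total probability is at most $\exp(-n^\theta)$.

We now show by induction that the state stays balanced. Let $S=I+\nu\bar x\bar x^T$ be the rescaling in some iteration.

*The shape.* The rescaling adds $(q^2-1)yy^T$ to $G$, where $y_j=c_j\cdot\bar x$. By (6), this is a term of the form allowed in (B1). It multiplies a smallest weight $W_i$ by $q^2+o(1)$ and leaves the others alone, so (B1) is preserved. Considering the product of the weights, we see that after $T$ iterations
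$$W\ge(q^2-o(1))^{T/n}/(2q^2).$$

*The height.* The new normal is $S^{-1}z/\|S^{-1}z\|$, and $r$ becomes $Sr$. So $h$ is divided by
$$\|S^{-1}z\|=\big(1-(1-q^{-2})(z\cdot\bar x)^2\big)^{1/2}.$$
By (7), in iteration $T$ the quantity $\ln h$ increases by at most
$$\left(\frac{1-q^{-2}}2+o(1)\right)\xi_T^2+O(n^{-2}).$$
Initially $h=n^{-13/2}$. Summing these increments and using the bound on $W$, we find that after $T$ iterations
$$h/\sqrt W=O\big(n^{-13/2}e^{-\kappa T/n}\big).\tag{8}$$

*The offset.* Write $r=\sum_j\mu_jc_j+hz$ with $\sum_j\mu_j=0$. Initially $\mu=0$. Under $S$, the term $hz$ acquires a component of norm at most $qh$ in the new hyperplane. By Lemma 3.1(c), which needs only (B1), this changes $\mu$ by a vector of norm $O(h/\sqrt W)$.

Summing (8) over the iterations gives $\|\mu\|=O(n^{-11/2})$. Since $\|G\|=O(W)$, we get $\|r\|=O(n^{-11/2})\sqrt W$. This proves (B2) and completes the induction.

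Finally, $hz=\sum_j(1/n-\mu_j)a_j$ is a convex combination of rows. Therefore $\rho(A_nB)\le h/\min_j\|a_j\|$, and (8) gives the stated bound. $\square$

The guarantee of [6] holds for every selection rule. Theorem 3.5 shows that its tolerance cannot be multiplied by any constant greater than $32$ without losing that guarantee. The theorem does not settle the behavior of a particular rule, such as always selecting the most violated row.

## 4 Arbitrary Rescaling Rules

A *$\sigma$-solver* for a feasible system $A$ takes an invertible matrix $B$ and returns a unit vector that is $\sigma$-feasible for $AB$. A *scheme* calls a solver adaptively on matrices of its choice and has no other access to $A$. It must work with every $\sigma$-solver. In particular, the solver need not provide the correlation with a feasible point that the analysis in [6] uses. We assume $n\ge2$.

Below $1/n$, that correlation is unnecessary.

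**Theorem 4.1** *Let $\nu>0$, and suppose $\Delta=\frac1n\ln(1+\nu)-\nu\sigma$ is positive. For every $\tau\in(0,1)$, a deterministic scheme finds a $\tau$-feasible vector for $A$ with $T=\lceil\Delta^{-1}\ln(2/\tau^2)\rceil$ calls to a $\sigma$-solver.*

*In particular, for $\sigma=(1-\epsilon)/n$ with $0<\epsilon<1$, the choice $\nu=\epsilon$ gives $T=O(n\epsilon^{-2}\log(2/\tau))$.*

**Proof.** Start from $B_0=I$. Let $x_t$ be the answer to $B_t$, and set $B_{t+1}=B_t(I+\nu x_tx_t^T)$. This multiplies the length of a row $b$ by $\phi(\bar b\cdot x_t)$, where $\phi(y)=\sqrt{1+(2\nu+\nu^2)y^2}$.

As in [5], we bound the convex function $\phi$ on $[-\sigma,1]$ by its chord. Let $\mu$ be the slope of the chord. Its value at $0$ is
$$\frac{\phi(-\sigma)+(1+\nu)\sigma}{1+\sigma}\le1+\nu\sigma+\frac{\nu^2\sigma^2}2\le e^{\nu\sigma}.$$
So every row $a$ of $A$, normalized to unit length, satisfies
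$$\|B_{t+1}^Ta\|\le e^{\nu\sigma}\|B_t^Ta\|+\mu\,a\cdot B_tx_t.$$
The scheme can compute $U=\mu\sum_{t<T}e^{-\nu\sigma(t+1)}B_tx_t$. Iterating the inequality gives
$$0\le e^{-\nu\sigma T}\|B_T^Ta\|\le1+a\cdot U.$$

If $\|U\|\ge1/\tau$, then $U$ is $\tau$-feasible, and we output it. Otherwise $\|B_T^Ta\|\le2e^{\nu\sigma T}/\tau$ for every row, and we output the longest column $v$ of $B_T$. Since $\det B_T=(1+\nu)^T$, Hadamard's inequality gives $\|v\|\ge(1+\nu)^{T/n}$. Hence
$$|a\cdot\bar v|\le2e^{-\Delta T}/\tau\le\tau.$$

For the last claim, $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$ gives $\Delta\ge\epsilon^2/(2n)$. $\square$

For the converse, let $g_0,\dots,g_n\in\mathbb R^n$ be the unit vertices of a regular simplex centered at the origin. For $0\le k\le n$, put
$$\mathcal A_k=\{g_0,\dots,g_n\}\cup\{g_i+tg_j:\ i,j<k,\ i\ne j,\ 0\le t\le1\}.$$
No nonzero vector satisfies all these constraints. Nevertheless, they can be nearly satisfied after any rescaling.

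**Lemma 4.2** *For every invertible $B$, some vector is $1/(n-k/2)$-feasible for all the rows $B^Ta$ with $a\in\mathcal A_k$.*

**Proof.** Put $\omega_j=1/2$ for $j<k$ and $\omega_j=1$ otherwise. Let $s=\sum_j\omega_j=n+1-k/2$. In the given representation $a=\sum_j\beta_jg_j$ of a member of $\mathcal A_k$, we have $\beta\ge0$ and $\beta\cdot\omega\le1$.

Let $a^*$ minimize $\|B^Ta\|$ over $\mathcal A_k$, with value $\ell>0$. Let $i$ be an index whose coefficient in $a^*$ is $1$. Define $y$ by
$$g_j\cdot y=s\,[j=i]-\omega_j\qquad(j=0,\dots,n).$$
This is possible because the right sides sum to zero. Then $a\cdot y\ge-1$ for all $a\in\mathcal A_k$, while $a^*\cdot y\ge s-1$.

Take $x=B^{-1}y$. The last inequality gives $\|x\|\ge(s-1)/\ell$. So for every $a\in\mathcal A_k$,
$$(B^Ta)\cdot x\ge-1\ge-\frac{\|B^Ta\|\,\|x\|}{s-1}.\qquad\square$$

Thus a single solver is valid for every feasible system whose rows are positive multiples of members of $\mathcal A_k$. Its answers say nothing about which system is present.

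**Theorem 4.3** *The following statements hold however many calls the scheme makes.*

*(a) If $\sigma\ge1/n$ and $\tau<1/n$, no deterministic scheme finds a $\tau$-feasible vector for every strictly feasible system.*

*(b) Let $3\le k\le n$ and $N\ge2$ be integers, and let $\sigma\ge1/(n-k/2)$. There are $N^{k-2}$ systems with a common $\sigma$-solver, each having at most $n^2$ rows and radius $\Omega(1/(n^2N))$. Run any randomized scheme with this solver on a uniformly random member $A$ of the family. A nonzero vector that it outputs is feasible with probability at most $N^{-(k-2)}$. An invertible matrix $B$ that it outputs satisfies*
$$\rho(AB)\ge4N^{-(k-2)/n}$$
*with probability at most $2^{-n}$.*

**Proof.** (a) Deleting any one of $g_0,\dots,g_n$ leaves a strictly feasible system. With the solver of Lemma 4.2 for $k=0$, the scheme gives the same output $x$ on all $n+1$ such systems. The simplex has inradius $1/n$, so $g_j\cdot\bar x\le-1/n$ for some $j$. The scheme fails on every system containing $g_j$.

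(b) Split $\{0,\dots,k-1\}$ into nonempty sets $P$ and $Q$. For each $i<k$, choose an integer $N_i\in[N,2N)$, with $N_i=N$ for the first index of $P$ and the first index of $Q$. There are $N^{k-2}$ choices.

Normalize the $N_i$ separately on $P$ and on $Q$, obtaining weights $p_i\ge1/(2n)$ that sum to $1$ on each set. With $\eta=1/(30nN)$, take the rows
$$g_l\quad(l\ge k),\qquad(1+\eta)p_jg_i+p_ig_j\quad(i\in P,\ j\in Q).$$
Lemma 4.2 supplies the common solver.

For a vector $x$, put $X_i=(g_i\cdot x)/p_i$ for $i\in P$ and $X_j=-(g_j\cdot x)/p_j$ for $j\in Q$. The second group of constraints says that $(1+\eta)X_i\ge X_j$.

To bound the radius, take $x$ with $X_i=1$ on $P$, $X_j=1+\eta/2$ on $Q$, and $g_l\cdot x=\eta/(2(n+1-k))$ for $l\ge k$. These values of $g_0\cdot x,\dots,g_n\cdot x$ sum to zero, so $x$ exists. We have $\|x\|\le\sum_l|g_l\cdot x|\le3$, and $\bar a\cdot x\ge\eta/(12n)$ for every row. The radius is thus at least $\eta/(36n)$.

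Next we show that a solution identifies its system. Let $x\ne0$ be feasible, and put $Y=\max_{j\in Q}X_j$. The first group of constraints gives $\sum_{l<k}g_l\cdot x\le0$. Therefore
$$\frac Y{1+\eta}\le\min_{i\in P}X_i\le\sum_{i\in P}p_iX_i\le\sum_{j\in Q}p_jX_j\le Y.$$
This forces $Y\ge0$, and $Y=0$ would force $x=0$. So we may scale $x$ to make $Y=1$. The same chain then puts every $X_i$ and $X_j$ within $2n\eta$ of $1$.

Let $i_0$ be the first index of the set containing $i$. Then $N(g_i\cdot x)/(g_{i_0}\cdot x)=N_iX_i/X_{i_0}$, which is within $10nN\eta=1/3$ of $N_i$. So $x$ determines every $N_i$, and the feasible cones meet only at the origin.

The output of the scheme is independent of the system, which proves the claim about vectors.

Now fix $B$. Each system with $\rho(AB)\ge\rho$ contributes a ball of radius $\rho$ inside its rescaled cone, centered on the unit sphere. These balls have disjoint interiors and lie in the ball of radius $2$. There are therefore at most $(2/\rho)^n$ of them. For $\rho=4N^{-(k-2)/n}$, this is a fraction $2^{-n}$ of the family. $\square$

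Theorems 4.1 and 4.3(a) place the threshold for deterministic schemes at exactly $1/n$. For $\sigma=(1+\epsilon)/n$ with fixed $0<\epsilon\le1$ and large $n$, part (b) applies with $k=\lfloor\epsilon n\rfloor$. For $\sigma=2/n$ we may take $k=n$ and $N=2^n$. The radius is then $2^{-\Theta(n)}$, and except with probability $2^{-n}$, no scheme enlarges it by more than a factor $O(n^2)$.

## 5 Appendix

We prove Lemma 3.2. Let $x$ be uniform on the unit sphere in $\mathbb R^n$. We use two standard facts [1, 12].

- For a unit vector $u$, $\Pr(|u\cdot x|>\delta)\le2e^{-n\delta^2/2}$.
- A $K$-Lipschitz function of $x$ differs from its mean by more than $Kt$ with probability at most $2e^{-cnt^2}$, for an absolute constant $c>0$.

(a) By the first fact, the first condition for goodness fails with probability at most $2(n+1)\exp(-n^{2\theta}/2)$.

For the second condition, let $\psi$ equal $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$, and be linear in between. The number of obtuse $k$ with $u_k\cdot x\le-n^{-1/2}$ is at least
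$$\Psi(x)=\sum_{k\text{ obtuse}}\psi(\sqrt n\,u_k\cdot x).$$
The law of $\sqrt n\,u_k\cdot x$ tends to the standard normal, so Lemma 3.1(b) gives $\mathbf E\Psi=\Omega(n)$. By Cauchy–Schwarz and Lemma 3.1(c), $\Psi$ is $O(n)$-Lipschitz. The second fact now gives $\Psi\ge\frac12\mathbf E\Psi\ge3n^{1-4\theta}$, except with probability $e^{-\Omega(n)}$.

(b) For every integer $k\ge1$,
$$\mathbf E(n\xi_1^2)^k=\frac{n^k(2k-1)!!}{n(n+2)\cdots(n+2k-2)}\le(2k-1)!!.$$
Hence $\mathbf Ee^{\lambda n\xi_1^2}\le(1-2\lambda)^{-1/2}\le e^{\lambda(1+\eta)}$ for a sufficiently small $\lambda=\lambda(\eta)>0$. The sequence
$$\exp\Big(\lambda\sum_{t\le T}(n\xi_t^2-1-\eta)\Big),\qquad T=0,1,2,\dots,$$
is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^{\lambda n}$ is at most $e^{-\lambda n}$. $\square$
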